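# The Price of Auditing a Calibrated Model in Cost-Sensitive Inference Offloading

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical inference (HI), an edge device either classifies a sample from the score of a local model or pays to offload it. Only offloading reveals the label. For binary classification with asymmetric costs, Moothedath et al. (2026) give two policies: a closed-form rule that is optimal when the local model is calibrated, and H2T2, which has $O(T^{2/3})$ regret on every sequence. We determine how far these guarantees can be combined. If the scores are evenly spread, any policy with worst-case regret $B$ must pay an excess cost of order $\sqrt{T/B}+\gamma T/B$ on a perfectly calibrated model. Here $\gamma\ge0$ is the amount by which the offloading cost exceeds a critical value. A new policy, HI-Audit, matches this bound. At the regret level of H2T2, it lowers the exponent of the excess cost from $2/3$ to $1/6$ for cheap offloading and to $1/3$ for expensive offloading. The same policy is optimal up to logarithmic factors for every score distribution, without knowing that distribution. If calibration holds only on average over time, the exponents in the lower bound double.

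## 1 Introduction

Consider a screening device whose classifier was calibrated before it was shipped. As long as the calibration holds, the best offloading rule follows from the costs, and there is nothing to learn. If the calibration fails, the rule may make expensive mistakes indefinitely, because the device never sees the labels of the samples that it handles locally. The device can protect itself only by offloading some of these samples. When the model is in fact calibrated, that expense is wasted.

Moothedath et al. (2026) treat the two situations separately. Their Theorem 1 gives the Bayes rule for a calibrated local model, which offers no protection against miscalibration. Their Theorem 2 bounds the regret of H2T2 on arbitrary data, but H2T2 spends order $T^{2/3}$ on exploration even when the model is calibrated. An operator does not know in advance which situation applies. We therefore ask how close to the Bayes rule a policy can come on calibrated data while keeping a prescribed regret on all data.

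### 1.1 Related Works

Online HI with one threshold was studied by Moothedath, Champati, and Gross (2024) and Al-Atat et al. (2024). Chattopadhyay et al. (2025) obtain logarithmic regret for stochastic labels with a monotone accuracy curve. Their bounds depend on inverse gaps and do not cover adversarial labels. Gangrade et al. (2021) use the same feedback model as ours, but trade mistakes against abstentions. Our two cost regimes parallel the distinction between locally and globally observable games in partial monitoring (Bartók et al. 2014).

Our question is a consistency–robustness trade-off in the sense of Lykouris and Vassilvitskii (2018). With full feedback, constant regret to one favoured expert is compatible with nearly optimal regret to all others (Even-Dar et al. 2008). The closest result under partial feedback is that of Lattimore (2015): in a bandit, worst-case regret $A$ to a favoured arm forces regret $\Omega(T/A)$ to another. Polynomial prices are also known for adapting to smoothness in bandits (Locatelli and Carpentier 2018; Hadiji 2019). These results are worst-case over classes of instances. We find the price for each score distribution, and for evenly spread scores with cheap offloading it is only $\sqrt{T/B}$.

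We borrow several ideas. Testing importance-weighted estimates and then switching to an adversarial policy is due to Bubeck and Slivkins (2012); see also Auer and Chiang (2016). Abernethy et al. (2015) buy labels with probability inversely proportional to the square root of their price. Our Lemma 2 combines inequalities of Cairoli (1970) and Shorack and Smythe (1976). The lower bound uses Le Cam's two-point method.

### 1.2 Our Contributions

- We define an explicit index of the score distribution and use it to bound from below the excess cost of every policy with regret $B$ (Theorem 1).
- We give a policy, HI-Audit, that can be placed in front of H2T2 or any other robust policy (Theorem 2). It meets the lower bound up to logarithmic factors for all score distributions simultaneously, and up to constant factors for regular ones (Corollaries 1 and 2).
- We show that calibration in each round is essential. Under calibration on average, the unavoidable cost is at least squared (Theorem 3).

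| Policy | Worst-case regret | Excess cost, $\beta\le\beta_c$ | Excess cost, $\beta>\beta_c$ |
|---|---|---|---|
| Bayes rule | $\Theta(T)$ | $0$ | $0$ |
| H2T2 | $O(b^{1/3}T^{2/3})$ | $\Theta(b^{1/3}T^{2/3})$ | $\Theta(b^{1/3}T^{2/3})$ |
| HI-Audit (new) | $O(b^{1/3}T^{2/3})$ | $O((T/b)^{1/6})$ | $O((T/b)^{1/3})$ |
| Any policy (new) | if $O(b^{1/3}T^{2/3})$ | $\Omega((T/b)^{1/6})$ | $\Omega((T/b)^{1/3})$ |

*Table 1: Excess cost over the Bayes rule for a calibrated model with uniform $b$-bit scores, where $\frac16\log_2T\le b=o(T)$. The offloading cost is $\beta$, and $\beta_c$ is defined in (1).*

Section 2 sets up the problem, Section 3 gives the lower bound, and Section 4 gives the policy. Section 5 treats calibration on average. All proofs are in the appendix.

## 2 Problem Setting

We use the model of Moothedath et al. (2026) with a fixed offloading cost and a known horizon $T\ge2$.

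**Inference Task.** In round $t$, the local model outputs a score $f_t$ for class 1. Scores lie in a finite set $\mathcal F\subset[0,1]$ with $1\in\mathcal F$. For $b$-bit scores, $\mathcal F=\{j2^{-b}:1\le j\le2^b\}$. The label $y_t\in\{0,1\}$ is the answer of the remote model. After seeing $f_t$, the policy chooses an action $a_t\in\{0,1,\bot\}$, where $\bot$ means offloading. It observes $y_t$ only if $a_t=\bot$.

**Loss Function.** False positives, false negatives and offloads cost $\delta_1,\delta_{-1},\beta\in(0,1]$, respectively:
$$\ell(1,y)=\delta_1(1-y),\qquad \ell(0,y)=\delta_{-1}y,\qquad \ell(\bot,y)=\beta .$$
We use the same formulas for $y\in[0,1]$, and write $\delta=\min\{\delta_1,\delta_{-1}\}$. The cumulative loss of the policy is $L_T=\sum_t\ell(a_t,y_t)$.

### 2.1 Threshold Rules and Performance Metrics

A rule $\vec\theta=(\theta_l,\theta_u)$, with $0\le\theta_l\le\theta_u\le1$, predicts 0 if $f<\theta_l$, predicts 1 if $f\ge\theta_u$, and offloads otherwise. Its cumulative loss is $\hat L_T(\vec\theta)$. The *worst-case regret* of a policy $\pi$ is
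$$R_T(\pi)=\max_{(f_t,y_t)_{t\le T}}\Big(\mathbb E[L_T]-\min_{\vec\theta}\hat L_T(\vec\theta)\Big),$$
where the sequence is fixed before play. Define
$$\beta_c=\frac{\delta_1\delta_{-1}}{\delta_1+\delta_{-1}},\qquad \bar\beta=\min\{\beta,\beta_c\},\qquad \gamma=\beta-\bar\beta. \tag{1}$$
The *Bayes rule* $\vec\theta^\circ$ has thresholds $\theta_l^\circ=\bar\beta/\delta_{-1}$ and $\theta_u^\circ=1-\bar\beta/\delta_1$, which coincide when $\beta\ge\beta_c$. Its action $a^\circ(f)$ minimises $\ell(a,f)$ over $a$ (Moothedath et al. 2026, Theorem 1).

**Definition 1 (Excess Cost).** In the *calibrated environment* with score distribution $\mu$, the pairs $(f_t,y_t)$ are i.i.d., with $f_t\sim\mu$ and $\mathbb P(y_t=1\mid f_t)=f_t$. The excess cost of $\pi$ in this environment is
$$A_T(\pi,\mu)=\mathbb E\big[L_T-\hat L_T(\vec\theta^\circ)\big]=\mathbb E\sum_{t=1}^T\big(\ell(a_t,f_t)-\ell(a^\circ(f_t),f_t)\big).$$

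Every term of the last sum is non-negative. Our goal is to minimise $A_T$ subject to a bound on $R_T$.

H2T2 offloads every sample with probability at least $\epsilon$. With its prescribed tuning, $\epsilon\asymp(b/T)^{1/3}$ and $R_T=O(b^{1/3}T^{2/3})$ (Moothedath et al. 2026, Theorem 2 and Corollary 1). For uniform scores, the forced offloads alone have an excess cost of this order.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\delta_1$, $\delta_{-1}$ and a positive lower bound on $\beta$.

## 3 A Lower Bound Under a Calibrated Model

The Bayes rule divides $\mathcal F$ into two local regions and a possibly empty offload region. On each region we define a *margin* $m$, a *label price* $\kappa$, and an order $\preceq$.

| Region | $m(f)$ | $\kappa(f)$ | $f'\preceq f$ means |
|---|---|---|---|
| $f<\theta_l^\circ$ | $\theta_l^\circ-f$ | $\gamma+\delta_{-1}m(f)$ | $f\le f'<\theta_l^\circ$ |
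| $\theta_l^\circ\le f<\theta_u^\circ$ | $0$ | $0$ | $\theta_l^\circ\le f'\le f$ |
| $f\ge\theta_u^\circ$ | $f-\theta_u^\circ$ | $\gamma+\delta_1m(f)$ | $\theta_u^\circ\le f'\le f$ |

Each region is a chain under $\preceq$. In all three, $\kappa(f)=\beta-\ell(a^\circ(f),f)\in[0,1]$ is the excess cost of offloading a calibrated sample with score $f$. Let
$$S(f)=\sum_{f'\preceq f}\mu(f')m(f'),\qquad J(f)=\sum_{f'\preceq f}\mu(f')\sqrt{\kappa(f')} .$$

**Definition 2 (Audit Index).** For $u>0$, let
$$H(u)=\sum_{f\in\mathcal F}\frac{\mu(f)\sqrt{\kappa(f)}}{u+S(f)},\qquad H_{\max}(u)=\max_{f\in\mathcal F}\frac{J(f)}{u+S(f)} .$$

To interpret the index, consider a rule that moves a Bayes threshold outwards past the score $f$. On calibrated data it falls behind the Bayes rule by order $S(f)$ per round. A policy that is allowed regret $B$ therefore needs to know the label counts on $\{f'\preceq f\}$ only to within order $B+TS(f)$. The squared index at $u=B/T$ measures the cost of this precision.

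**Theorem 1.** *For every $\mu$, every $B>0$ and every policy $\pi$ with $R_T(\pi)\le B$,*
$$1+A_T(\pi,\mu)\ \ge\ \Big(\frac{\delta^2\bar\beta}{32}\,H_{\max}(B/T)\Big)^2 .$$

**Remark 1.** The policy may know $\mu$. The proof uses the regret guarantee only in two i.i.d. environments, both with score distribution $\mu$. Monitoring the scores for drift therefore cannot avoid this cost.

## 4 The HI-Audit Policy

**Algorithm.** HI-Audit follows the Bayes rule and offloads a few additional samples to estimate the residuals $y_t-f_t$. It raises an alarm when an estimated residual sum becomes large compared with the lead that the Bayes rule should have built up. Each alarm starts a new stage with a higher sampling rate. After too many alarms, or too much spending, it hands over to a fallback policy $\pi_0$.

Put
$$K=\lceil\log_2T\rceil,\qquad \xi_k=\frac1{2k(k+1)},\qquad \lambda_k=\frac{256}{\xi_k^2},\qquad w_t=\ln^2\frac{eT}{t}.$$
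The policy takes a budget $B$ that satisfies
$$32K(K+1)\sqrt T\le B\le T. \tag{2}$$
It maintains four statistics, all computed from the scores alone:
$$U_t(f)=B+\sum_{s\le t:\,f_s\preceq f}m(f_s),\qquad \hat H_t=1+\sum_{s\le t}\frac{\sqrt{\kappa(f_s)}}{U_t(f_s)},$$
$$h_t=\frac{\sqrt{\kappa(f_t)}}{U_t(f_t)},\qquad V_t=1+\sum_{s\le t}\frac{h_s}{w_s\hat H_s}.$$
Here $U_t(f)$ is an empirical version of $B+tS(f)$, and $\hat H_t-1$ is an empirical version of $H(B/t)$. The factor $V_t$ keeps the total variance bounded on every score sequence. In stage $k$, the offloading probability is
$$\rho_{t,k}=\min\Big\{1,\ \frac{\lambda_kw_tV_t^2\hat H_t}{U_t(f_t)\sqrt{\kappa(f_t)}}\Big\}, \tag{3}$$
with $\rho_{t,k}=1$ if $\kappa(f_t)=0$. In particular, the policy offloads whenever the Bayes rule does.

> **Algorithm 1: HI-Audit$(B,\pi_0)$.**
>
> Set $k=1$, $Q=0$ and $M(f)=0$ for all $f$. For $t=1,\dots,T$:
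>
> 1. Observe $f_t$ and draw $\zeta_t\sim\mathrm{Bernoulli}(\rho_{t,k})$.
> 2. If $\zeta_t=0$, predict $a^\circ(f_t)$.
> 3. If $\zeta_t=1$, offload and observe $y_t$. Add $\beta-\ell(a^\circ(f_t),y_t)$ to $Q$. Add $(y_t-f_t)/\rho_{t,k}$ to $M(f)$ for every $f\succeq f_t$.
> 4. If $|M(f)|>\xi_kU_t(f)$ for some $f$, raise an *alarm*: increase $k$ by one and reset $M$ to zero.
> 5. If $k>K$ or $Q>B$, leave the loop and run a fresh copy of $\pi_0$ on the remaining rounds.

With a table of score counts, each round of the loop takes $O(|\mathcal F|)$ operations.

**Regret analysis.** We need three lemmas. The first allows the fallback to run for fewer than $T$ rounds.

**Lemma 1.** *If $R_T(\pi)\le B_0$, then $\pi$ also has expected regret at most $B_0$ on every sequence shorter than $T$.*

The second controls all times and thresholds at once, with no dependence on $|\mathcal F|$.

**Lemma 2.** *Fix the scores, and let $d_1,\dots,d_T$ be independent, bounded and centred random variables. Then*
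$$\mathbb E\max_{t,f}\Big(\frac1{U_t(f)}\sum_{s\le t:\,f_s\preceq f}d_s\Big)^2\le256\sum_{s=1}^T\frac{\mathbb E d_s^2}{U_s(f_s)^2}.$$

The third relates the sampling rate to the audit index.

**Lemma 3.** *If the scores are i.i.d. with distribution $\mu$, then, for an absolute constant $C$,*
$$\mathbb E[V_t^2\hat H_th_t]\le\frac Ct\big(H(B/t)+H(B/t)^2\big).$$

**Theorem 2.** *Assume (2) and $R_T(\pi_0)\le B_0\le T$. Then the following hold.*

*(a) $R_T(\text{HI-Audit})\le B_0+8B$.*

*(b) For an absolute constant $C$ and every $\mu$,*
$$A_T(\text{HI-Audit},\mu)\le2+C\Big(1+\frac{B_0}B\Big)\sum_{t=1}^T\frac{w_t}t\big(H(B/t)+H(B/t)^2\big).$$

In both corollaries below, $B$ is any achievable worst-case regret that satisfies (2), and HI-Audit uses a fallback with $B_0=B$. Its regret is then at most $9B$. We compare it with
$$A_T^*(\mu)=\inf\{A_T(\pi,\mu):R_T(\pi)\le9B\},$$
where the competing policy may be designed for $\mu$.

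**Corollary 1.** *Let $\Lambda=\ln(eT/B)$ and $H=H(B/T)$. For every $\mu$,*
$$c\,\Lambda^{-2}(1+H)^2\le1+A_T^*(\mu)\le1+A_T(\text{HI-Audit},\mu)\le C\Lambda^3(1+H)^2 .$$

The logarithms disappear when the mass near the thresholds grows polynomially.

**Corollary 2.** *Let $\alpha>0$, $C_0\ge1$ and $\Delta=(B/T)^{1/(1+\alpha)}$. Suppose that for every $r\in[\Delta,1]$, the scores in the local regions with margin at most $r$ have total $\mu$-mass between $r^\alpha/C_0$ and $C_0r^\alpha$. Then, with constants that also depend on $\alpha$ and $C_0$,*
$$1+A_T^*(\mu)\ \asymp\ 1+A_T(\text{HI-Audit},\mu)\ \asymp\ \frac1\Delta+\frac\gamma{\Delta^2}.$$

**Remark 2.** Uniform $b$-bit scores satisfy the hypothesis with $\alpha=1$ whenever $2^{-b}\le\sqrt{B/T}$. The price is then
$$\sqrt{T/B}+\gamma\,T/B .$$
Taking H2T2 as the fallback, with $B\asymp b^{1/3}T^{2/3}$, gives Table 1 for large $T$. The experiments of Moothedath et al. (2026) have $\beta_c=7/17$ and $\beta\in(0,0.6)$, so their costs span both regimes.

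## 5 Discussion: Calibration on Average

Like Moothedath et al. (2026), we have required calibration in every round. A reliability diagram checks less, because it pools the data over time.

Let the scores be i.i.d. with distribution $\mu$. Given the scores, let the labels be independent with means $p_t(f_t)$. We call the environment *calibrated on average* if $\frac1T\sum_tp_t(f)=f$ for every $f$. The Bayes rule still has the least expected loss among fixed rules. However, it is much harder to compete with.

**Theorem 3.** *Let $T$ be even, $0<B\le T$ and $q=\mu([\theta_l^\circ/2,\,3\theta_l^\circ/4])$. There is an environment with score distribution $\mu$, calibrated on average, in which every policy with $R_T\le B$ satisfies*
$$1+\mathbb E\big[L_T-\hat L_T(\vec\theta^\circ)\big]\ge c\,q^2\Big(\frac TB+\gamma\frac{T^2}{B^2}\Big).$$

Both powers of $T/B$ in Remark 2 are doubled. For uniform scores, a fixed $\beta>\beta_c$ and $B\asymp b^{1/3}T^{2/3}$, the bound is of order $B/b$. In that setting, no policy with the regret guarantee of H2T2 can promise an excess cost below that guarantee by more than a factor $O(b)$.

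## 6 Conclusion

Protection against miscalibration has a price even when the local model is calibrated. The squared audit index gives this price up to logarithmic factors for every score distribution, and up to constant factors for regular ones. One policy attains it without knowing the distribution.

The results are theoretical, and we have not optimised the large constants in Algorithm 1. We leave open the exact logarithmic factors for irregular distributions, budgets below $\sqrt T\log^2T$, and time-varying offloading costs.

## Appendix: Proofs

### Proof of Theorem 1

Write $A=A_T(\pi,\mu)$ and $u=B/T$. Since $J=0$ on the offload region, it suffices to bound $J(g)/(u+S(g))$ for $g$ in a local region. First let $g<\theta_l^\circ$. Set
$$\nu=\frac{\delta}{4\sqrt{1+A}},\qquad \sigma(f)=\nu\sqrt{\kappa(f)}\,f(1-f)\,\mathbf 1\{f\preceq g\},\qquad \bar\sigma=\sum_f\mu(f)\sigma(f).$$
Consider three i.i.d. environments with score distribution $\mu$ and label means $f$, $f+\sigma(f)$ and $f-\sigma(f)$. Let $P$, $P^+$ and $P^-$ be the corresponding laws of the policy's random seed and observations.

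*The environments are hard to distinguish.* For $p=f\pm\sigma(f)$, we have $p(1-p)\ge f(1-f)/2$. Whenever $\sigma(f)\neq0$, it follows that
$$\mathrm{KL}\big(\mathrm{Ber}(f)\,\|\,\mathrm{Ber}(p)\big)\le\frac{\sigma(f)^2}{p(1-p)}\le\frac{\nu^2\kappa(f)}2 .$$
Labels are seen only on offloads, and an offload at score $f$ contributes $\kappa(f)$ to the excess cost. The chain rule therefore gives $\mathrm{KL}(P\|P^\pm)\le\nu^2A/2$. By Pinsker's inequality and the triangle inequality,
$$\mathrm{TV}(P^+,P^-)\le\nu\sqrt A\le\delta/4. \tag{4}$$

*The environments require different actions.* Put $D(0)=0$, $D(\bot)=\delta_{-1}$ and $D(1)=\delta_1+\delta_{-1}$. Since $a^\circ(f)$ minimises $\ell(\cdot,f)$, and $a^\circ=0$ wherever $\sigma\ne0$,
$$\ell(a,f\pm\sigma(f))-\ell(a^\circ(f),f\pm\sigma(f))\ge\mp\sigma(f)D(a).$$
With $Z=\sum_t\sigma(f_t)D(a_t)$, we obtain
$$\mathbb E^\pm[L_T-\hat L_T(\vec\theta^\circ)]\ge\mp\mathbb E^\pm Z .$$
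The regret bound holds on every sequence, and hence on average. Thus $\mathbb E^-Z\le B$.

In the environment $P^+$, compare with the rule $(g,\theta_u^\circ)$ if $\beta\le\beta_c$, and with $(g,g)$ otherwise. This rule differs from the Bayes rule only on $\{f\preceq g\}$. At such a score it saves $D^*(\sigma(f)-m(f))$ in expectation, where $D^*=D(\bot)$ in the first case and $D^*=D(1)$ in the second. Hence
$$TD^*(\bar\sigma-S(g))\le B+\mathbb E^+Z\le2B+\mathbb E^+Z-\mathbb E^-Z. \tag{5}$$

*Combining the bounds.* Given the seed and the observations before round $t$, the conditional mean of $\sigma(f_t)D(a_t)$ lies in $[0,2\bar\sigma]$. It is the same function of these data in both environments. By (4),
$$\mathbb E^+Z-\mathbb E^-Z\le T\bar\sigma\delta/2 .$$
Since $D^*\ge\delta$, (5) yields $\bar\sigma\le4u/\delta+2S(g)$.

Both Bayes thresholds lie in $[\bar\beta,1-\bar\beta]$, so $f(1-f)\ge\bar\beta/2-m(f)$ on the local regions. As $\kappa\le1$, this gives $\bar\sigma\ge\nu\big(\bar\beta J(g)/2-S(g)\big)$. Therefore
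$$\frac{\nu\bar\beta}2J(g)\le\frac{4u}\delta+3S(g)\le\frac4\delta\big(u+S(g)\big).$$
Substituting the value of $\nu$ gives the claimed bound for this $g$.

For $g\ge\theta_u^\circ$, exchange the two classes and reverse the sign of the perturbation. The comparison rule is $(\theta_l^\circ,g')$ or $(g',g')$, where $g'$ is the next score above $g$. If $g=1$, take $g'=1$. The action at score 1 is then left unchanged, which can only increase the saving because $\sigma(1)=0$. ∎

### Proof of Lemma 1

Extend the sequence to length $T$ with copies of $(f,y)=(1,1)$. On the added rounds, every threshold rule has zero loss and the policy has non-negative loss. The regret on the extended sequence is therefore at least the regret on the original one. ∎

### Proof of Lemma 2

Fix one of the three chains. For $f$ in this chain, let
$$N_t(f)=\sum_{s\le t:\,f_s\preceq f}\frac{d_s}{U_s(f_s)},\qquad N^*=\max_{t,f}|N_t(f)| .$$
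Write $d_s=U_s(f_s)\cdot d_s/U_s(f_s)$, expand the first factor, and exchange the sums:
$$\sum_{s\le t:\,f_s\preceq f}d_s=BN_t(f)+\sum_{j\le t:\,f_j\preceq f}m(f_j)\sum_{\substack{j\le s\le t\\ f_j\preceq f_s\preceq f}}\frac{d_s}{U_s(f_s)} .$$
Each inner sum ranges over a rectangle, so it is a signed sum of at most four values of $N$. The left side is thus at most $4N^*U_t(f)$ in absolute value.

The process $t\mapsto\max_f|N_t(f)|$ is a submartingale, and $f\mapsto N_T(f)$ is a martingale along the chain. Two applications of Doob's $L^2$ inequality give
$$\mathbb E(N^*)^2\le16\sum_s\frac{\mathbb E d_s^2}{U_s(f_s)^2},$$
where the sum is over the rounds whose scores lie in the chain. Adding the bounds for the three chains proves the lemma. ∎

### Proof of Lemma 3

Divide the rounds into the blocks $(Te^{-j},Te^{1-j}]$, for $j\ge1$. In block $j$,
$$j^2\le w_s\le(j+1)^2\quad\text{and}\quad\sum_s1/s\le2. \tag{6}$$
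In particular, $\sum_{s\le T}1/(sw_s)\le4$.

*Removing $V_t$.* Let $\mathcal G_s$ be generated by the multiset $\{f_1,\dots,f_s\}$ and by $f_{s+1},\dots,f_T$. These $\sigma$-fields decrease with $s$. Both $U_s(\cdot)$ and $\hat H_s$ are $\mathcal G_s$-measurable, and $h_s$ is $\mathcal G_{s-1}$-measurable. By exchangeability,
$$\mathbb E[h_s\mid\mathcal G_s]=(\hat H_s-1)/s. \tag{7}$$
Hence $z_s=h_s/(w_s\hat H_s)\in[0,1]$ satisfies $\mathbb E[z_s\mid\mathcal G_s]\le1/(sw_s)$. For $s<s'<t$, conditioning on $\mathcal G_s$ and then on $\mathcal G_{s'}$ gives
$$\mathbb E[z_sz_{s'}\mid\mathcal G_{t-1}]\le\frac1{sw_s\,s'w_{s'}} .$$
Given $\mathcal G_{t-1}$, the sum $Y=\sum_{s<t}z_s$ therefore has mean at most 4 and second moment at most 20. Since $V_t\le2+Y$, we get $\mathbb E[V_t^2\mid\mathcal G_{t-1}]\le40$. Put $X=\hat H_t-1$. Using (7) again,
$$\mathbb E[V_t^2\hat H_th_t]\le40\,\mathbb E[\hat H_th_t]=\frac{40}t\,\mathbb E[X+X^2].$$

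*Moments of $X$.* For fixed $f$, let $W(f)=\sum_{3\le s\le t}m(f_s)\mathbf 1\{f_s\preceq f\}$. This is a sum of independent $[0,1]$-valued variables, with mean $n\ge tS(f)-2$. The Chernoff bound gives $\mathbb P(W(f)<n/2)\le e^{-n/8}$. As $B\ge2$,
$$\mathbb E\frac1{(B+W(f))^2}\le\frac4{(B+n)^2}+\frac{e^{-n/8}}{B^2}\le\frac C{(B+tS(f))^2}. \tag{8}$$
Now $U_t(f)\ge B+W(f)$, and $W$ is independent of $(f_1,f_2)$. Conditioning on $f_1$ and applying (8) with Jensen's inequality gives
$$\mathbb EX=t\,\mathbb E\frac{\sqrt{\kappa(f_1)}}{U_t(f_1)}\le CH(B/t).$$
Each summand of $X$ is at most 1, so the diagonal terms of $X^2$ sum to at most $X$. The off-diagonal terms have expectation
$$t(t-1)\,\mathbb E\frac{\sqrt{\kappa(f_1)\kappa(f_2)}}{U_t(f_1)U_t(f_2)}\le CH(B/t)^2,$$
by conditioning on $(f_1,f_2)$ and applying Cauchy–Schwarz and (8). ∎

### Proof of Theorem 2(a)

Fix a sequence of scores and labels, and a rule $\vec\theta$. Let $\tau$ be the last round of the loop, and let $\rho_t$ be the probability used in round $t\le\tau$.

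*Residual sums.* In stage $k$, (2) and (3) imply
$$1/\rho_t\le\max\{1,U_t(f_t)/\lambda_k\}\le\xi_kU_t(f_t).$$
The function $U_t(f)$ is non-decreasing in $t$ and along $\preceq$. Before the update in round $t$, we have $|M(f)|\le\xi_kU_t(f)$, and the update changes $M(f)$ by at most $\xi_kU_t(f)$. Thus the total added to $M(f)$ during stage $k$ is at most $2\xi_kU_\tau(f)$ in absolute value. Since $\sum_k2\xi_k\le1$, every run satisfies
$$\Big|\sum_{t\le\tau:\,f_t\preceq f}\frac{\zeta_t}{\rho_t}(y_t-f_t)\Big|\le U_\tau(f).$$
Both $\rho_t$ and the event $\{t\le\tau\}$ are determined before $\zeta_t$ is drawn. Taking expectations, we obtain, for every $f$,
$$\Big|\,\mathbb E\sum_{t\le\tau:\,f_t\preceq f}(y_t-f_t)\Big|\le B+\mathbb E\sum_{t\le\tau:\,f_t\preceq f}m(f_t). \tag{9}$$

*Regret of the Bayes rule up to time $\tau$.* The loss of $\vec\theta$ on $(f,y)$ is at least
$$\bar\beta+\delta_{-1}\mathbf 1\{f<\theta_l\}(y-\theta_l^\circ)+\delta_1\mathbf 1\{f\ge\theta_u\}(\theta_u^\circ-y).$$
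Equality holds for the Bayes rule, which offloads only if $\beta=\bar\beta$. Therefore
$$\hat L_\tau(\vec\theta^\circ)-\hat L_\tau(\vec\theta)\le\delta_{-1}G(\theta_l^\circ,\theta_l)+\delta_1G(\theta_u^\circ,\theta_u),$$
where
$$G(v,\theta)=\sum_{t\le\tau}\big(\mathbf 1\{f_t<v\}-\mathbf 1\{f_t<\theta\}\big)(y_t-v).$$
Let $v$ be a Bayes threshold. If $\theta\le v$, take $I=[\theta,v)$ and the sign $+$. Otherwise, take $I=[v,\theta)$ and the sign $-$. Since $|f-v|\ge m(f)$ for every $f$,
$$G(v,\theta)\le\sum_{t\le\tau:\,f_t\in I}\big(\pm(y_t-f_t)-m(f_t)\big).$$
The set $I\cap\mathcal F$ consists of at most two parts. One is a set $\{f'\preceq f\}$ in a local region, which contributes at most $B$ in expectation by (9). The other is an interval of the offload region, where $m=0$. This is a set of the same form or a difference of two, so it contributes at most $2B$. Hence $\mathbb EG(v,\theta)\le3B$, and
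$$\mathbb E[\hat L_\tau(\vec\theta^\circ)-\hat L_\tau(\vec\theta)]\le6B .$$

*Total.* Up to time $\tau$, the loss of the policy is $\hat L_\tau(\vec\theta^\circ)+Q$, and $Q\le B+1$. By Lemma 1, the remaining rounds add expected regret at most $B_0$. The total is at most $B_0+7B+1\le B_0+8B$. ∎

### Proof of Theorem 2(b)

*Alarms.* Condition on all $T$ scores and on the history up to the start of a stage $k\le K$. The probabilities $\rho_{s,k}$ are then fixed. Imagine continuing this stage to time $T$. Put $d_s=\zeta_s(y_s-f_s)/\rho_{s,k}$ from its first round onwards, and $d_s=0$ before. By calibration, these variables are independent and centred, with $\mathbb Ed_s^2\le1/(4\rho_{s,k})$.

By (3), and with $V_0=1$,
$$\sum_s\frac1{\rho_{s,k}U_s(f_s)^2}\le\frac T{B^2}+\frac1{\lambda_k}\sum_s\frac{V_s-V_{s-1}}{V_s^2}\le\frac T{B^2}+\frac1{\lambda_k}.$$
Lemma 2, Markov's inequality and (2) now bound the probability of an alarm in this stage by
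$$\frac{64}{\xi_k^2}\Big(\frac T{B^2}+\frac1{\lambda_k}\Big)\le\frac12 .$$
Given the scores, the stage counter therefore reaches $k$ with probability at most $2^{1-k}$, for every $k\le K+1$.

*Cost of the audit.* Let $\Gamma=\sum_{t\le\tau}\zeta_t\kappa(f_t)$. The rounds up to $\tau$ contribute $\mathbb E\Gamma$ to the excess cost. By (3), $\rho_{t,k}\kappa(f_t)\le\lambda_kw_tV_t^2\hat H_th_t$. Hence
$$\mathbb E\Gamma\le\Big(\sum_{k\ge1}2^{1-k}\lambda_k\Big)\sum_{t=1}^Tw_t\,\mathbb E[V_t^2\hat H_th_t]. \tag{10}$$
The series over $k$ is an absolute constant.

*Cost of a handover.* The probability of $K$ alarms is at most $2^{-K}\le1/T$. The running difference between $Q$ and $\sum_t\zeta_t\kappa(f_t)$ is a martingale whose increments have conditional range at most 1. By the Azuma–Hoeffding inequality and (2), its value at $\tau$ exceeds $B/2$ with probability at most $e^{-B^2/(2T)}\le1/T$. Also, $\mathbb P(\Gamma>B/2)\le2\mathbb E\Gamma/B$.

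A handover thus has probability at most $2/T+2\mathbb E\Gamma/B$. The samples after it are independent of the past, so by Lemma 1 it adds at most $B_0$ to the expected excess cost. As $B_0\le T$,
$$A_T(\text{HI-Audit},\mu)\le2+(1+2B_0/B)\,\mathbb E\Gamma .$$
Applying (10) and Lemma 3 completes the proof. ∎

### Proof of Corollary 1

Let $u=B/T$. In each local region, group the scores according to the integer $j\ge0$ for which $2^ju\le u+S(f)<2^{j+1}u$. There are $O(\Lambda)$ groups, since $S\le1$. A group whose $\preceq$-largest element is $g$ contributes at most $J(g)/(2^ju)\le2H_{\max}(u)$ to $H(u)$. Thus
$$H(u)\le C\Lambda H_{\max}(u)\le9C\Lambda H_{\max}(9u).$$
Theorem 1 and $A_T^*\ge0$ give the first inequality. The second follows from Theorem 2(a).

For the third, substitute $H(B/t)\le\min\{H(u),t/B\}$ into Theorem 2(b) and use (6). The blocks with $j\le\Lambda$ contribute $O(\Lambda^3(1+H(u))^2)$. In a block with $j>\Lambda$, we have $t/B\le e^{\Lambda-j}$, so these blocks contribute $O(\Lambda^2)$ in total. ∎

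### Proof of Corollary 2

Write $\psi(r)=\sqrt{\gamma+r}/r$. The claimed rate is $\psi(\Delta)^2$, and $\psi(\Delta)\ge1$.

*Lower bound.* Let $L=(2C_0^2)^{1/\alpha}$. If $L\Delta>1$, then $\psi(\Delta)$ is bounded by a constant and there is nothing to prove. Otherwise, the scores with margin in $(\Delta,L\Delta]$ have mass at least $C_0\Delta^\alpha$, and one local region holds at least half of it. Let $g$ be the $\preceq$-largest score of that region with $m(g)\le L\Delta$. Then
$$J(g)\ge\tfrac12\Delta^\alpha\sqrt{\gamma+\delta\Delta},\qquad S(g)\le C_0(L\Delta)^{1+\alpha}.$$
Since $B/T=\Delta^{1+\alpha}$, we get $H_{\max}(9B/T)\ge c\,\psi(\Delta)$. Theorem 1 gives the lower bound.

*Upper bound.* The assumed upper bound on the mass holds trivially for $r>1$ as well. Fix $r\ge\Delta$ and put $u=r^{1+\alpha}$. Since $\kappa\le\gamma+m$, the scores with margin at most $r$ contribute at most $C_0\psi(r)$ to $H(u)$.

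On the shell $2^jr<m(f)\le2^{j+1}r$, with $j\ge0$, we have $\sqrt{\kappa(f)}\le2^{(1-j)/2}\psi(r)\,m(f)$. Within one local region, $\mu(f)m(f)$ is the increment of $S$ at $f$, so
$$\sum_{f:\,m(f)\le2^{j+1}r}\frac{\mu(f)m(f)}{u+S(f)}\le\ln\big(1+C_02^{(j+1)(1+\alpha)}\big).$$
Summing over $j$ and both regions gives $H(r^{1+\alpha})\le C\psi(r)$.

Take $r=(B/t)^{1/(1+\alpha)}$ and use $\psi(r)\le\psi(\Delta)\sqrt{\Delta/r}$. This yields
$$H(B/t)\le C\,\psi(\Delta)\,(t/T)^{1/(2+2\alpha)} .$$
By (6), the sum in Theorem 2(b) is $O(\psi(\Delta)^2)$. ∎

### Proof of Theorem 3

We may assume $q>0$. Let $u=B/T$ and $\theta=\theta_l^\circ$. Define $p(f)=\theta-u(\theta-f)$ for $f\in[\theta/2,\theta)$, and $p(f)=f$ elsewhere. Use the label means $p(f)$ in the first $T/2$ rounds and $2f-p(f)$ in the rest. This environment is calibrated on average.

For $f\in[\theta/2,\theta)$, both means lie in $[0,\theta)$. The action $a^\circ(f)$ is therefore optimal in every round, and the second half contributes a non-negative excess cost.

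In the first half, rename each score $f$ as $p(f)$. The map $p$ is strictly increasing, fixes 1, and preserves the three regions. The renaming thus changes neither the class of threshold rules nor the Bayes rule, and it makes the environment calibrated. By Lemma 1, the policy has worst-case regret at most $B$ over these $T/2$ rounds.

Let $g$ be the image of the smallest score in $[\theta/2,\theta)$. For the renamed distribution, $S(g)\le u$ and $J(g)\ge q\sqrt{\gamma+\delta\theta u/4}$. Hence
$$H_{\max}(2u)\ge\frac{q\sqrt{\gamma+\delta\theta u/4}}{3u}.$$
Theorem 1, applied with horizon $T/2$, completes the proof. ∎
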